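# Agnostic Continuous-Time Online Learning: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit agnostic online learning from a continuous-time stream that may be queried only $S$ times during a horizon of length $T$. The main theorem of Devulapalli, Wu, Grama and Szpankowski states that the minimax regret of a binary class $\mathcal H$ is $\tilde\Theta(T\sqrt{\mathsf{Ldim}(\mathcal H)/S})$, for both *oblivious* and *adaptive* streams. We give a short, self-contained proof. For the upper bound, the learner waits an exponential time between queries. The observed losses are then unbiased without any weighting, and one black-box reduction covers both kinds of stream. For the lower bound, we hide a branch of a Littlestone tree behind coins of bias $\varepsilon$, and observe that a query moves the learner's posterior mean by at most $2\varepsilon$. This argument allows the learner to divide its budget fully adaptively, with no logarithmic loss.

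## 1 Introduction

A predictor attached to a sensor or a price feed runs all the time, but it can be checked against the truth and retrained only occasionally. How much accuracy is lost by looking so rarely? Does the answer change if the stream reacts to being observed?

Devulapalli and Hanneke [7] formalized such problems through the *update-and-deploy* protocol and studied the realizable case. Devulapalli, Wu, Grama and Szpankowski [8] treated the *agnostic* case, in which labels are arbitrary and the learner competes with the best member of a class $\mathcal H$. They considered two models.

**Oblivious Data Streams.** The whole stream is fixed before the interaction starts. This is the harder model for lower bounds, because the stream cannot be refreshed after the learner has looked at it.

**Adaptive Data Streams.** The remainder of the stream may be replaced after each query. This is the harder model for upper bounds, because the queried examples may misrepresent the time between queries.

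The main theorem of [8] says that the two models have the same minimax regret, $T\sqrt{\mathsf{Ldim}(\mathcal H)/S}$, up to a logarithmic factor. Our aim is to prove this theorem with as little machinery as possible.

### 1.1 Main Contributions

Each direction of our proof rests on one short calculation.

1. **One unweighted algorithm for both models.** The upper bounds in [8] use two query strategies. The adaptive one also needs importance weights, a weighted expert algorithm with its own regret analysis, and a Chernoff bound. With exponential waiting times, a one-line identity (Lemma 1) lets us run a classical algorithm unchanged. Discrete-time regret $R$ becomes adaptive continuous-time regret at most $(2R+1)T/S$ (Theorem 2).

2. **A lower bound from Bayes' rule.** The lower bound in [8, Appendix D] resamples labels from a hidden pool of bits. It estimates the risks of the learner and the comparator separately, using three auxiliary lemmas and both sides of Khintchine's inequality, and then tunes the size of the pool. We plant the comparator and bound the difference of the risks directly (Lemma 3). The estimate is *linear* in the number of queries, so it can be summed over the levels of a Littlestone tree (Theorem 3).

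3. **No restriction on the learner.** For general classes, the written proof in [8] assumes that the budget of each phase is fixed in advance. Its footnote 6 indicates an extension to fully adaptive queries with additional logarithmic factors, and omits the details. Linearity handles that case with no extra step and no loss.

### 1.2 Related Work

The closest work is [8], from which we take the theorem, the plan of reducing to discrete time through unbiased estimates, and the use of one phase per tree level. The discrete-time theory is due to Littlestone [9] and to Ben-David, Pál and Shalev-Shwartz [4], whose lower bound already proceeds level by level. Alon et al. [1] later determined the optimal discrete-time rate.

The ideas we substitute are also classical. Lemma 1 is an elementary case of the principle that *Poisson arrivals see time averages*, proved in general by Wolff [10]. Poisson queries are the continuous-time counterpart of the Bernoulli queries used for label efficient prediction by Cesa-Bianchi, Lugosi and Stoltz [6]. That paper also derives lower bounds from slightly biased coins, by information-theoretic inequalities. Planting independent hidden signs is Assouad's method [2], and controlling information through the squared increments of a posterior martingale goes back to Aumann and Maschler [3]. Our contribution is to combine these ideas into a short and complete proof of the theorem of [8].

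## 2 Problem Setup

We use the model of [8]. Fix an instance space $\mathcal X$, a label space $\mathcal Y$, a class $\mathcal H\subset\mathcal Y^{\mathcal X}$ and a loss $\ell:\mathcal Y\times\mathcal Y\to[0,1]$. Let $T>0$ be the horizon and let the integer $S\ge1$ be the query budget.

---
**Protocol 1** Update and Deploy

Set $t_0=0$. For $s=1,\dots,S$:

1. Using its past observations and private randomness, the learner chooses a predictor $\hat h_{s-1}\in\mathcal Y^{\mathcal X}$ and a time $t_s\in[t_{s-1},T]$. By convention $t_S=T$.
2. Knowing the past and $\hat h_{s-1}$, but not $t_s$, Nature chooses a stream $(X^{(s)}_t,Y^{(s)}_t)_t$.
3. The predictor $\hat h_{s-1}$ runs on this stream during $[t_{s-1},t_s)$. The learner then observes only $(X^{(s)}_{t_s},Y^{(s)}_{t_s})$.

---

The *regret* of the learner is
$$
\sup_{h\in\mathcal H}\ \mathbb E\sum_{s=1}^S\int_{t_{s-1}}^{t_s}\Big[\ell\big(\hat h_{s-1}(X^{(s)}_t),Y^{(s)}_t\big)-\ell\big(h(X^{(s)}_t),Y^{(s)}_t\big)\Big]\,dt. \tag{1}
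$$
As usual, the losses are assumed to be jointly measurable in time and in the underlying randomness.

**Oblivious and Adaptive Minimax Regret.** We write $\mathsf{regret}^a_T(\mathcal H,S)$ for the infimum over learners of the supremum of (1) over Nature's strategies. For $\mathsf{regret}^o_T(\mathcal H,S)$, Nature must use a single stream throughout, independent of the learner's randomness. Hence $\mathsf{regret}^o_T\le\mathsf{regret}^a_T$.

**Littlestone Dimension.** A class $\mathcal H\subset\{0,1\}^{\mathcal X}$ *shatters a tree of depth $d$* if there are points $x_v\in\mathcal X$, indexed by sign strings $v$ of length less than $d$, and hypotheses $h_\sigma\in\mathcal H$, indexed by $\sigma\in\{\pm1\}^d$, such that
$$
h_\sigma(x_{\sigma_{<r}})=\frac{1+\sigma_r}{2}\qquad\text{for all }\sigma\text{ and all }r\in[d]. \tag{2}
$$
Here $\sigma_{<r}:=(\sigma_1,\dots,\sigma_{r-1})$. The supremum of such $d$ is $\mathsf{Ldim}(\mathcal H)$.

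## 3 Main Results

The following statement contains Corollary 1 and Theorems 2 and 3 of [8], with explicit constants.

**Theorem 1.** *Let $\mathcal Y=[0,1]$ and $\ell(y,y')=|y-y'|$. Let $\mathcal H\subset\{0,1\}^{\mathcal X}$ have $\mathsf{Ldim}(\mathcal H)\ge1$, and put $d:=\min\{\mathsf{Ldim}(\mathcal H),S\}$. Then*
$$
\frac{T}{20}\sqrt{\frac dS}\ \le\ \mathsf{regret}^o_T(\mathcal H,S)\ \le\ \mathsf{regret}^a_T(\mathcal H,S)\ \le\ 3T\sqrt{\frac{d\ln(eS/d)}{S}}.
$$

The minimum with $S$ is necessary because regret never exceeds $T$. A class of dimension zero consists of one hypothesis and has minimax regret zero. We prove the upper bound in Section 3.1 and the lower bound in Section 3.2.

### 3.1 Adaptive Minimax Regret

Consider the instant $u$ time units after a predictor is deployed. The predictor is *charged* for this instant with the probability that the next query has not yet arrived. It is *tested* at this instant according to the density of the waiting time. For the exponential law, these two quantities are proportional.

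**Lemma 1.** *Let $\xi$ be exponential with mean $\Delta$, and let $g$ be a bounded measurable random function on $[0,\infty)$, independent of $\xi$. Then*
$$
\mathbb E\int_0^\xi g(u)\,du=\Delta\cdot\mathbb E[g(\xi)].
$$

*Proof.* By Fubini's theorem, both sides equal $\int_0^\infty e^{-u/\Delta}\,\mathbb E[g(u)]\,du$. $\square$

Let $\mathcal B$ be a deterministic discrete-time algorithm that outputs $\hat h_s$ after seeing $s$ examples. We say that $\mathcal B$ has *regret $R$ up to length $S$* if
$$
\sum_{s=1}^n\big[\ell(\hat h_{s-1}(x_s),y_s)-\ell(h(x_s),y_s)\big]\le R \tag{3}
$$
for all $0\le n\le S$, all sequences $(x_s,y_s)_{s\le n}$ and all $h\in\mathcal H$.

---
**Algorithm 1** Poisson Queries

Set $\Delta:=2T/S$ and $\tau_0:=0$, and obtain $\hat h_0$ from $\mathcal B$. For $s=1,\dots,S$:

1. Privately draw a fresh exponential variable $\xi_s$ with mean $\Delta$, and set $\tau_s:=\tau_{s-1}+\xi_s$.
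2. If $\tau_s\ge T$ or $s=S$, keep $\hat h_{s-1}$ until time $T$ and stop.
3. Otherwise query at $t_s:=\tau_s$, pass the example to $\mathcal B$, and deploy its output $\hat h_s$.

---

**Theorem 2.** *For any class and any loss with values in $[0,1]$, if $\mathcal B$ has regret $R$ up to length $S$, then Algorithm 1 guarantees*
$$
\mathsf{regret}^a_T(\mathcal H,S)\le\frac{(2R+1)\,T}{S}.
$$

*Proof.* Fix $h\in\mathcal H$ and a strategy of Nature. For the analysis, draw all of $\xi_1,\dots,\xi_S$, even if the algorithm stops early. Let $g_s(t)\in[-1,1]$ be the $s$-th integrand in (1) when $\tau_{s-1}\le t<T$, and zero otherwise. The last predictor may stay in use after $\tau_S$, so the learner's loss minus that of $h$ is at most
$$
\sum_{s=1}^S\int_{\tau_{s-1}}^{\tau_s}g_s(t)\,dt+(T-\tau_S)_+ .
$$

Both $\hat h_{s-1}$ and the $s$-th stream are chosen without knowledge of $\xi_s$. Thus Lemma 1 applies to $u\mapsto g_s(\tau_{s-1}+u)$, and
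$$
\mathbb E\sum_{s=1}^S\int_{\tau_{s-1}}^{\tau_s}g_s(t)\,dt=\Delta\cdot\mathbb E\sum_{s=1}^Sg_s(\tau_s)\le\Delta R=\frac{2RT}{S}.
$$
The inequality is (3), applied to the examples $(X^{(s)}_{\tau_s},Y^{(s)}_{\tau_s})$ with $s\le S$ and $\tau_s<T$. The $S$-th example need not be observed, since no deployed predictor depends on it.

Finally, $\tau_S$ has mean $2T$ and variance $S\Delta^2$. Since $(T-u)_+\le(u-2T)^2/(4T)$ for all real $u$,
$$
\mathbb E(T-\tau_S)_+\le\frac{S\Delta^2}{4T}=\frac TS. \qquad\square
$$

It remains to choose $\mathcal B$. We use the classical algorithm that also underlies the upper bounds in [8]. Its proof is included in Appendix A.

**Lemma 2** (Ben-David, Pál and Shalev-Shwartz [4]). *If $\mathcal H\subset\{0,1\}^{\mathcal X}$ and $1\le d=\mathsf{Ldim}(\mathcal H)\le S$, then under the absolute loss some deterministic algorithm has regret $\sqrt{Sd\ln(eS/d)/2}$ up to length $S$.*

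*Proof of the upper bound in Theorem 1.* If $d=S$, the claimed bound exceeds $T$. Otherwise apply Theorem 2 with the value $R$ from Lemma 2, and note that $2R+1\le(\sqrt2+1)\sqrt{Sd\ln(eS/d)}$. $\square$

### 3.2 Lower Bounds

We first bound how much an observer can gain by inspecting some tosses of a slightly biased coin.

**Lemma 3.** *Let $0<\varepsilon\le1/2$ and let $\theta$ be a uniform sign. Given $\theta$, let $y_1,\dots,y_m$ be independent signs with mean $\varepsilon\theta$. An observer goes through them in order, and $q_j\in\{0,1\}$ indicates whether it inspects $y_j$. Suppose that $q_j$ and a prediction $p_j\in[-1,1]$ are functions of the record $F_j:=(q_iy_i)_{i<j}$. Then, with $N:=\sum_{i=1}^m q_i$, every $j\in[m]$ satisfies*
$$
\mathbb E[(\theta-p_j)\,y_j]\ \ge\ \varepsilon\Big(\frac34-4\varepsilon^2\,\mathbb E[N]\Big).
$$

*Proof.* The posterior means $\mu_j:=\mathbb E[\theta\mid F_j]$ form a martingale with $\mu_1=0$. Since $F_j$ is a function of $y_1,\dots,y_{j-1}$,
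$$
\Pr[\theta=a,\ y_j=b\mid F_j]=\frac{(1+a\mu_j)(1+\varepsilon ab)}{4},\qquad a,b\in\{\pm1\}. \tag{4}
$$
If $q_j=0$, then $\mu_{j+1}=\mu_j$. If $q_j=1$, then Bayes' rule gives
$$
|\mu_{j+1}-\mu_j|=\left|\frac{\mu_j+\varepsilon y_j}{1+\varepsilon\mu_jy_j}-\mu_j\right|=\frac{\varepsilon(1-\mu_j^2)}{1+\varepsilon\mu_jy_j}\le2\varepsilon .
$$
Martingale increments are orthogonal, so $\mathbb E[\mu_j^2]\le4\varepsilon^2\,\mathbb E[N]$. Using (4) and the inequality $|\mu|\le\frac14+\mu^2$, we get
$$
\mathbb E[p_jy_j]=\varepsilon\,\mathbb E[p_j\mu_j]\le\varepsilon\Big(\frac14+4\varepsilon^2\,\mathbb E[N]\Big).
$$
Subtract this from $\mathbb E[\theta y_j]=\varepsilon$. $\square$

We now place one such coin at each level of a shattered tree.

**Theorem 3.** *In the setting of Theorem 1, for every learner with budget $S$ there is a deterministic oblivious stream on which its regret is at least $\frac T{20}\sqrt{d/S}$.*

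*Proof.* Set $\varepsilon:=\frac14\sqrt{d/S}$ and take a shattered tree of depth $d$ as in (2). Split $[0,T)$ into $d$ equal *phases*, and each phase into $m$ half-open *cells* of length $\delta:=T/(dm)$. Choose $m$ so large that $S\delta\le\varepsilon T/20$.

Draw $\sigma\in\{\pm1\}^d$ uniformly. Given $\sigma$, draw independent signs $y_{r,j}$ with mean $\varepsilon\sigma_r$. Throughout cell $j$ of phase $r$, let
$$
X_t:=x_{\sigma_{<r}},\qquad Y_t:=\frac{1+y_{r,j}}2 .
$$
Outside $[0,T)$, use any fixed example. Let $D$ be the learner's total loss minus that of $h_\sigma$.

Write $(1+p_{r,j})/2$ for the value at $x_{\sigma_{<r}}$ of the predictor held after all queries made strictly before cell $(r,j)$. If this predictor were kept for the whole cell, the cell's contribution to $D$ would be $\frac\delta2(\sigma_r-p_{r,j})y_{r,j}$. This follows from (2) and the identity $|p-y|=1-py$ for $p\in[-1,1]$ and $y=\pm1$. The predictor changes in at most $S$ cells, and in each of them the change saves at most $\delta$. Hence
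$$
D\ \ge\ \frac\delta2\sum_{r=1}^d\sum_{j=1}^m(\sigma_r-p_{r,j})\,y_{r,j}-S\delta. \tag{5}
$$

Fix $r$, and condition on the learner's private randomness, on $\sigma_{<r}$, and on all labels of earlier phases. This fixes the stream before phase $r$ and the instance shown during phase $r$. It does not affect the joint law of $\sigma_r,y_{r,1},\dots,y_{r,m}$. The labels observed in earlier cells of phase $r$ now determine the learner's current predictor and its next query time. In particular, they determine $p_{r,j}$ and whether cell $(r,j)$ is queried. So Lemma 3 applies with $\theta=\sigma_r$ and $N=N_r$, the number of queried cells in phase $r$.

Average over the conditioning and substitute into (5). Since $\sum_rN_r\le S$ and $4\varepsilon^2S/d=1/4$,
$$
\mathbb E[D]\ \ge\ \frac{\varepsilon T}{2d}\sum_{r=1}^d\Big(\frac34-4\varepsilon^2\,\mathbb E[N_r]\Big)-S\delta\ \ge\ \frac{\varepsilon T}4-\frac{\varepsilon T}{20}=\frac T{20}\sqrt{\frac dS}.
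$$
The pair $(\sigma,y)$ takes finitely many values and is independent of the learner's randomness. For one of these values, the conditional expectation of $D$ is at least $\mathbb E[D]$. That value specifies the required stream and a fixed comparator $h_\sigma\in\mathcal H$. $\square$

This completes the proof of Theorem 1.

**Remark 1.** The proof uses only $\sum_r\mathbb E[N_r]\le S$, so the lower bound also holds when the budget is imposed in expectation. Predictors that randomize their output are covered as well. Against binary labels the loss is affine in the prediction, so each output may be replaced by its mean.

## 4 Discussion

Theorem 2 never looks inside $\mathcal B$, so any discrete-time bound of the form (3) carries over to adaptive streams. For $R\ge1$ it gives regret at most $3TR/S$. This is the order that the black-box reduction in [8, Theorem 1] obtains for oblivious streams.

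In particular, the logarithm in Theorem 1 can be removed by importing a deeper result, which was not used above. Alon et al. [1] prove that a class of Littlestone dimension $d$ has a randomized learner with expected regret $O(\sqrt{dS})$ on binary-labeled sequences of length $S$. Run that learner on independent $\mathrm{Bernoulli}(y_s)$ roundings of the labels, and let $\mathcal B$ output the overall probability that it predicts $1$. Rounding preserves the expected loss of every binary $h$. By convexity, the loss of $\mathcal B$ is at most the expected loss of the randomized learner. A shorter sequence can be padded with examples labeled by $h$, which does not decrease the regret against $h$. Thus (3) holds with $R=O(\sqrt{dS})$, and both minimax regrets are $\Theta(T\sqrt{d/S})$.

## References

[1] N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor and E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. *STOC*, 2021. arXiv:2101.09054.

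[2] P. Assouad. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris, Série I*, 296:1021–1024, 1983.

[3] R. J. Aumann and M. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.

[4] S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

[5] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[6] N. Cesa-Bianchi, G. Lugosi and G. Stoltz. Minimizing regret with label efficient prediction. *IEEE Transactions on Information Theory*, 51(6):2152–2162, 2005. Preliminary version in *COLT*, 2004.

[7] P. Devulapalli and S. Hanneke. Learning from snapshots of discrete and continuous data streams. *NeurIPS*, 2024. arXiv:2412.06079.

[8] P. Devulapalli, C. Wu, A. Grama and W. Szpankowski. Agnostic continuous-time online learning. *NeurIPS*, 2025.

[9] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

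[10] R. W. Wolff. Poisson arrivals see time averages. *Operations Research*, 30(2):223–231, 1982.

## A Proof of Lemma 2

This is the argument of [4], which combines Littlestone's algorithm [9] with exponential weights [5, Theorem 2.2].

For $V\subset\mathcal H$, put $V_{x,b}:=\{h\in V:h(x)=b\}$. Let $b_V(x)$ be the label $b$ that maximizes $\mathsf{Ldim}(V_{x,b})$, with ties resolved to $0$ and $\mathsf{Ldim}(\emptyset):=-1$. If $V\ne\emptyset$, the restriction to the other label has dimension smaller than $\mathsf{Ldim}(V)$. Otherwise, two shattered trees of that depth could be joined under the root $x$.

Define one expert for each $I\subset[S]$ with $|I|\le d$. The expert starts with $V=\mathcal H$. In a round $s\notin I$, it predicts with $b_V$. In a round $s\in I$, it predicts with $1-b_V$ and then replaces $V$ by $V_{x_s,\,1-b_V(x_s)}$. There are $\sum_{i\le d}\binom Si\le e^L$ experts, where $L:=d\ln(eS/d)$.

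Given $h\in\mathcal H$ and $x_1,\dots,x_n$ with $n\le S$, build $I$ by including $s$ exactly when the current $V$ has $b_V(x_s)\ne h(x_s)$. Each inclusion keeps $h$ in $V$ and lowers $\mathsf{Ldim}(V)$, so $|I|\le d$. The resulting expert agrees with $h$ in all $n$ rounds.

Let $\eta:=\sqrt{8L/S}$. Give each expert the weight $\exp(-\eta\cdot\text{its loss so far})$, and let $\mathcal B$ predict the weighted average of the experts' predictions. Write $W_s$ for the total weight after round $s$. Hoeffding's lemma states that $\ln\mathbb E[e^{-\eta U}]\le-\eta\,\mathbb E[U]+\eta^2/8$ for any random variable $U\in[0,1]$. Together with convexity of the loss, it gives
$$
\ln\frac{W_s}{W_{s-1}}\le-\eta\,|\hat h_{s-1}(x_s)-y_s|+\frac{\eta^2}8 .
$$
Sum over $s\le n$, and use $\ln W_0\le L$ and $\ln W_n\ge-\eta\sum_{s\le n}|h(x_s)-y_s|$. The left side of (3) is then at most $L/\eta+\eta S/8=\sqrt{SL/2}$. $\square$
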